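# The asymmetric bottleneck traveling salesman problem with a quota: A constant factor approximation algorithm

Claude

*Autonomous unpublished manuscript*

**Keywords:** Traveling salesman problem; Bottleneck problems; Outliers; Longest paths; Approximation algorithms

## Abstract

We study the asymmetric bottleneck traveling salesman problem in which nodes carry nonnegative prizes and the tour has to collect a prescribed quota. The classical problem is the case of unit prizes and quota $n$. When the edge costs satisfy the triangle inequality, we give a deterministic polynomial time 223-approximation algorithm that meets the quota in full. Under the $\tau$-triangle inequality with $\tau\ge 1/2$ the ratio is $(2\tau)^8$. For the classical problem a constant ratio follows from recent work on thin spanning trees. Our theorem covers every quota, and its proof does not use thin trees. We also show that in any digraph one can efficiently find a walk that visits each node at most 113 times and collects at least as much prize as every directed path.

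## 1. Introduction

Consider a complete directed graph $G=(V,E)$ on $n\ge2$ nodes. Each edge $(i,j)$ has a cost $c_{ij}\ge0$, each node $i$ has a prize $p_i\ge0$, and a quota $Q\le\sum_i p_i$ is given. All data are rational. A *partial tour* is a directed cycle $H$ on at least two nodes. The *quota bottleneck traveling salesman problem* (QBTSP) is

$$\begin{aligned}&\text{Minimize}&&\max\{c_{ij}:(i,j)\in H\}\\&\text{subject to}&&H\text{ is a partial tour and }\sum_{i\in V(H)}p_i\ge Q.\end{aligned}\tag{1}$$

With unit prizes and $Q=n$ this is the bottleneck traveling salesman problem (BTSP). With unit prizes and $Q<n$, up to $n-Q$ nodes may be discarded as outliers, as in the robust location problems of Charikar et al. [5]. With 0–1 prizes and $Q=\sum_i p_i$, a specified set of nodes must be visited and the rest may serve as intermediate stops. The costs satisfy the *$\tau$-triangle inequality* if $c_{ij}\le\tau(c_{ik}+c_{kj})$ for distinct $i,j,k$. The case $\tau=1$ is the triangle inequality.

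For symmetric costs with the triangle inequality, the BTSP has a 2-approximation algorithm, and no smaller ratio is possible unless P=NP [7,12]. For asymmetric costs, LaRusic and Punnen [8, Theorem 3] obtained the ratio $\lceil n/2\rceil$ when $\tau=1$, and a ratio exponential in $n$ when $\tau>1$. An, Kleinberg and Shmoys [1] obtained $O(\log n/\log\log n)$ for $\tau=1$ by combining a shortcutting lemma with the thin spanning trees of Asadpour et al. [2]. Two recent preprints of OpenAI [10,11] prove the strong thin tree conjecture and construct the trees in polynomial time. Together with [1], they give a constant ratio for the asymmetric BTSP.

That approach needs a relaxation in which all nodes are well connected. With a quota, the algorithm also has to choose the nodes, and the relaxation may visit most of them to a very small extent. The underlying decision problem asks for a long cycle in a digraph. Longest directed paths and cycles cannot be approximated within $n^{1-\epsilon}$ for any fixed $\epsilon>0$ unless P=NP [4]. For the total cost objective, constant ratios are known for the asymmetric TSP [15] and have recently been announced for directed $k$-tours [6]. These guarantees do not control the largest edge.

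We prove that the asymmetric QBTSP has a 223-approximation algorithm under the triangle inequality, for arbitrary nonnegative prizes and with no loss in the quota. For $\tau\ge1/2$ we obtain the ratio $(2\tau)^8$. Thus the theorem of [8] holds with a ratio independent of $n$ and for every quota. We know of no earlier constant ratio for the asymmetric QBTSP, even with unit prizes. The advance over [1,11] is the quota. For the BTSP itself we obtain an elementary proof with an explicit constant, and we do not claim that this constant is the smallest obtainable by other methods.

Several tools are borrowed. They are the threshold method [7], the shortcutting lemma of [1], cut constraints of prize-collecting type [3], a nested decomposition into strong components similar to that of Tarjan [16], and a rerouting device of Svensson [14]. Rounding through successively coarser scales is familiar from discrepancy theory [9]. Our own steps are the construction and rounding of exit systems in Section 4 and the recursion in Section 5.

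Section 2 reduces the approximation result to a theorem on closed walks. Section 3 introduces a relaxation and the decomposition. Sections 4 and 5 prove the theorem on closed walks. Section 6 treats paths, and Section 7 concludes.

We use the following notation. Paths and cycles do not repeat nodes, whereas walks may. A closed walk is regarded as a cyclic sequence. The prize of a walk is the total prize of its distinct nodes. For a vector $g$ and a set $S$, put $g(S)=\sum_{s\in S}g_s$. The arcs leaving and entering a node set $S$ are denoted by $A^+(S)$ and $A^-(S)$. Circulations are nonnegative. The *load* of a circulation $y$ at $v$ is $y(A^+(v))$, and $V(y)$ is the set of nodes with positive load. The *components* of $y$ are those of the digraph formed by its positive arcs. Each of them is strongly connected.

## 2. The approximation algorithm

The algorithm rests on the following theorem, which is proved in Sections 3–5.

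**Theorem 1.** *Let $D$ be a strongly connected digraph with nonnegative node prizes, and let $r$ be a node. In deterministic polynomial time one can find a closed walk through $r$ in which each node occurs at most 112 times and whose prize is at least that of every directed path in $D$.*

If $D$ has at least two nodes, we may assume that the walk does too, since the walk consisting of $r$ alone can be replaced by a cycle through $r$. The next lemma is due to An, Kleinberg and Shmoys. We include its short proof.

**Lemma 2** ([1]). *Let $W$ be a closed walk on at least two nodes in which each node occurs at most $k$ times. In polynomial time one can order the distinct nodes of $W$ cyclically so that each is joined to the next by a subwalk with at most $2k-1$ arcs. For an open walk the same holds with a linear order.*

**Proof.** Divide the positions of $W$ into consecutive groups of size $k$, the last possibly smaller. Any $j$ groups contain more than $(j-1)k$ positions, and hence at least $j$ distinct nodes. By Hall's theorem we can mark one position in every group so that the marked nodes are distinct. Mark one occurrence of every remaining node as well. Successive marks are at most $2k-1$ positions apart. □

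Let $G_b$ be the spanning subgraph of $G$ formed by the edges of cost at most $b$.

**Algorithm Approx-QBTSP:**

- Step 1: For every edge cost $b$, apply Theorem 1 to each strong component of $G_b$ with at least two nodes.
- Step 2: Choose the smallest $b$ for which one of these walks, say $W$, has prize at least $Q$.
- Step 3: Output the partial tour obtained from $W$ by Lemma 2.

**Theorem 3.** *Algorithm Approx-QBTSP runs in deterministic polynomial time and returns a partial tour of prize at least $Q$. If the costs satisfy the triangle inequality, its largest edge cost is at most 223 times the optimum of (1). If they satisfy the $\tau$-triangle inequality with $\tau\ge1/2$, the ratio is at most $(2\tau)^8$.*

**Proof.** Let $b^*$ be the optimum. An optimal partial tour lies in one strong component of $G_{b^*}$, and deleting one of its edges gives a path of prize at least $Q$. By Theorem 1, Step 2 succeeds with $b\le b^*$. The output contains all nodes of $W$, so it meets the quota.

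For each edge $(i,j)$ of the output, $G_b$ has a path from $i$ to $j$ with at most $2\cdot112-1=223$ edges. The triangle inequality gives $c_{ij}\le223b$. Under the $\tau$-triangle inequality, splitting a path in the middle shows by induction that the ends of a path with at most $2^s$ edges are joined at cost at most $(2\tau)^sb$. Take $s=8$. Finally, Theorem 1 is applied only polynomially many times. □

## 3. A relaxation and a decomposition

In Sections 3–5, $D=(V,A)$ is the digraph of Theorem 1, with any loops deleted. We repeatedly use the integrality of network flows in the following form, obtained by splitting each node into an arc.

**Theorem 4** (see [13]). *Let $y$ be a rational circulation in a directed multigraph and let $\delta>0$ be rational. In polynomial time one can find a circulation in which every arc flow and every node load is the corresponding value of $y$, rounded up or down to a multiple of $\delta$. One can also require that a given linear function of the flow does not decrease.*

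### 3.1. Fractional paths

Consider the linear program with nonnegative variables $f_e$ for $e\in A$ and $\alpha_v,\beta_v,z_v$ for $v\in V$:

$$\begin{aligned}&\text{Maximize}&&\sum_{v\in V}p_vz_v\\&\text{subject to}&&z_v=\alpha_v+f(A^-(v))=\beta_v+f(A^+(v))&&(v\in V),\\&&&\alpha(V)=\beta(V)=1,\\&&&\beta(S)+f(A^+(S))\ge z_v&&(v\in S\subseteq V).\end{aligned}\tag{2}$$

A directed path gives a feasible solution in which $f,z,\alpha,\beta$ indicate its arcs, its nodes, its first node and its last node. Indeed, a path that meets $S$ either ends in $S$ or leaves it. Thus the optimum $\mathrm{LP}(D)$ is at least the prize of every path. The last constraints can be separated by minimum cut computations, so (2) is solvable in polynomial time.

Fix an optimal solution of polynomial encoding length and write

$$w(S)=\beta(S)+f(A^+(S))=\alpha(S)+f(A^-(S)).$$

When $w(S)>0$, define

$$\operatorname{val}(S)=\frac1{w(S)}\sum_{v\in S}p_vz_v.$$

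In particular $w(V)=1$ and $\operatorname{val}(V)=\mathrm{LP}(D)$.

A *task* is a pair $(U,R)$ such that $D[U]$ is strongly connected, $w(U)>0$ and $\emptyset\ne R\subseteq U$. The set $R$ represents nodes that the walk has already reached.

**Lemma 5.** *For every task $(U,R)$ one can compute in polynomial time a circulation $x$ in $D[U]$ with all loads at most 3 such that*

$$x(A^+(S))\ge w(S)/w(U)\qquad\text{for all }S\subseteq U\setminus R.$$

**Proof.** For $v\in U$, let $\alpha'_v$ be $\alpha_v$ plus the $f$-flow from $V\setminus U$ to $v$. Let $\beta'_v$ be $\beta_v$ plus the $f$-flow from $v$ to $V\setminus U$. Then $\alpha'(U)=\beta'(U)=w(U)$.

Fix $s\in R$ and start with the restriction of $f$ to $D[U]$. For every $v\in U$, add $\alpha'_v$ units on a path from $s$ to $v$ and $\beta'_v$ units on a path from $v$ to $s$, both in $D[U]$. The result is a circulation. Its load at $v$ is at most $z_v+2w(U)\le3w(U)$.

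If $S\subseteq U\setminus R$, every path from $S$ to $s$ leaves $S$. These paths and the restriction of $f$ together send at least $w(S)$ units out of $S$. Divide the circulation by $w(U)$. □

### 3.2. Blocks

Fix a task $(U,R)$. We define a nested family of strongly connected sets called *blocks*. Each block $B$ has a distinguished node $t_B$, its *top*.

The maximal blocks are the strong components of $D[U\setminus R]$, with arbitrary tops. The *children* of a block $B$ are the strong components of $D[B\setminus\{t_B\}]$. For each child $X$, choose an arc from $B\setminus X$ into $X$. Such an arc exists because $D[B]$ is strongly connected. Call it the *tree arc* of $X$, and let its head be $t_X$.

Every node of $U\setminus R$ is the top of exactly one block. The blocks containing a given node form a chain.

**Lemma 6.**

(a) *The tree arcs inside a block $B$ form a spanning arborescence of $B$ directed away from $t_B$. A tree arc can enter $B$ only at $t_B$.*

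(b) *Every nonempty strongly connected set $K\subseteq U\setminus R$ lies in a block, and the smallest such block has its top in $K$.*

**Proof.** (a) A node of $B\setminus\{t_B\}$ is the top of a block whose parent is contained in $B$. Its tree arc therefore lies inside $B$, which proves the second assertion. For the first, order the children of $B$ topologically. The tree arc of each child starts at $t_B$ or in an earlier child. By induction each child is spanned by an arborescence from its top, and these combine into one from $t_B$.

(b) The set $K$ lies in a strong component of $D[U\setminus R]$. If $K\subseteq B$ and $t_B\notin K$, then $K$ lies in a child of $B$. □

## 4. Circulations of bounded load

Throughout this section, fix a task $(U,R)$, its blocks, and the circulation $x$ of Lemma 5. All arcs are taken in $D[U]$.

Call a block $B$ *large* if $w(B')\ge w(U)$ for every block $B'\supseteq B$, including $B$ itself. The maximal blocks among those that are not large are called *small*. Then $U$ is partitioned into $R$, the tops of the large blocks, and the small blocks. A large block $B$ satisfies $x(A^+(B))\ge1$, and a small block $X$ satisfies $w(X)<w(U)$.

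### 4.1. Exit systems

An *exit path* of a block $B$ consists of the tree path from $t_B$ to a node $u\in B$, followed by an arc from $u$ to a node outside $B$. We say that it *passes through* the nodes of the tree path, including $t_B$ and $u$. It does not pass through the head of its last arc.

An *exit system* consists of a circulation $y$, a family $\mathcal C$ of blocks, and nonnegative weights on the exit paths of these blocks. On each arc, the total weight of the paths using it must not exceed the flow of $y$. For a block $B$ and a node $v\in B$, let $m_B(v)$ be the weight of the exit paths of $B$ through $v$, which is zero if $B\notin\mathcal C$. Put

$$h_B(v)=\sum_{B'\supsetneq B}m_{B'}(v).$$

Lemma 6(a) has the following consequence.

> **(P)** If an exit path of a block strictly containing $B$ passes through a node of $B$, then the nodes of $B$ through which it passes form a tree path starting at $t_B$.

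In particular $h_B(v)\le h_B(t_B)$.

An exit system has *type* $(\delta,\kappa,\phi)$ if every positive path weight is at least $\delta$, and

$$\kappa\le m_B(t_B)\le1,\qquad h_B(t_B)\le\phi\qquad(B\in\mathcal C).$$

**Lemma 7.** *Let $N$ be a common denominator of the entries of $x$. In polynomial time one can construct an exit system of type $(1/N,1,1)$ such that:*

(a) *the loads of $y$ are at most 9, and at most 6 on $R$;*

(b) *every large block either belongs to $\mathcal C$ or has a tree arc carrying flow at least 1.*

**Proof.** A *request* in a block $B$ is a weighted pair $(a,e)$, where $a\in B$ and $e$ is an arc leaving $B$. It stands for flow that still has to be routed from $a$ to the tail of $e$ and then along $e$.

Start with $y=2x$, with $\mathcal C=\emptyset$, and with no requests. Process all blocks, parents before children, maintaining two invariants:

- The vector $y$ becomes a circulation if each pending request $(a,e)$ is counted as an arc from $a$ to the head of $e$.
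- The requests in any one block have total weight at most 1.

Let $B$ be the current block and let $\gamma\le1$ be the weight of its requests. The value $h_B(t_B)$ is already final. We first replace the requests by *routes*.

*Case 1: $B$ is large and $h_B(t_B)<1$.* Add $B$ to $\mathcal C$. For each request $(a,e)$, give its weight to the exit path of $B$ ending with $e$, and add that much flow along the whole exit path. Create a route of the same weight from $a$ to $t_B$.

We obtain a further weight $1-\gamma$ from the initial flow $2x$, which sends at least two units out of $B$. An earlier exit path that has claimed part of this flow passes through a node of $B$ and belongs to a block strictly containing $B$. By (P), less than one unit has been claimed. Claim $1-\gamma$ further units. For each portion claimed on an arc $e$, add the same amount of flow along the tree path from $t_B$ to the tail of $e$, and give this weight to the resulting exit path. Create a route of the same weight from the tail of $e$ to $t_B$.

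Now $m_B(t_B)=1$, and the routes have total weight 1.

*Case 2: otherwise.* Each request $(a,e)$ becomes a route from $a$ to the tail of $e$, followed by $e$. These routes have total weight $\gamma$.

In both cases, contract each child of $B$ to a single node. The resulting digraph on the children and $t_B$ is strongly connected. For each route choose a path in this digraph between its ends, and in Case 2 append $e$. Let $e_1,\dots,e_s$ be the arcs obtained. Let $a_1$ be the start of the route, and for $j>1$ let $a_j$ be the head of $e_{j-1}$.

If $e_j$ starts at $t_B$, add the weight of the route to $y$ on $e_j$. Otherwise $a_j$ and the tail of $e_j$ lie in the same child, and $e_j$ leaves that child. Create there the request $(a_j,e_j)$ with the weight of the route. Each route creates at most one request in each child, so both invariants are preserved.

At the end no request is pending, and $y$ is a circulation. The exit paths use either flow added for them or disjoint portions of $2x$, so we have an exit system. All weights can be kept multiples of $1/N$. Identical requests are merged and weights are stored in binary, so the construction is polynomial.

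To prove (a), note that $2x$ contributes at most 6 to any load and that no added arc starts in $R$. A node $v\notin R$ receives at most 1 from the routes of the block whose top is $v$. If $v$ lies in a member of $\mathcal C$, let $B$ be the smallest one. The exit paths through $v$ then have weight $m_B(v)+h_B(v)\le2$. The total load is at most 9.

For (b), a large block $B\notin\mathcal C$ has $h_B(t_B)\ge1$. All paths counted by $h_B(t_B)$ use the tree arc of $B$. □

### 4.2. Rounding an exit system

Rounding the exit paths of each block separately could cause a large error at a node that is used by many blocks. The next lemma first gives up a little weight to make the number of such blocks logarithmic.

**Lemma 8.** *Suppose an exit system of type $(\delta,\kappa,\phi)$ is given, with $\delta\le1$ and $\phi\le2$. Let $\varepsilon,\delta'>0$ be rational, and let $\kappa'\le\kappa-2\varepsilon$ be a positive multiple of $\delta'$. Put*

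$$M=1+\left\lfloor\frac{\ln(3/\delta)}{\ln(1+\varepsilon)}\right\rfloor.$$

*In polynomial time one can construct an exit system of type $(\delta',\kappa',\phi+M\delta')$ for the same family $\mathcal C$, in which all arc flows are multiples of $\delta'$. Each load increases by at most $(M+1)\delta'$, and each load on $R$ increases by at most $\delta'$.*

**Proof.** The symbols $m_B$ and $h_B$ refer throughout to the given system. Call $v\in B$ *crowded for $B$* if

$$m_B(v)<\varepsilon h_B(v).$$

For every $B\in\mathcal C$, discard the exit paths of $B$ that pass through a node crowded for $B$. This changes the path weights only and leaves $y$ unchanged.

Let $v_1,\dots,v_s$ be the distinct nodes that occur as the first crowded node on a discarded path of $B$. None is an ancestor of another in the arborescence of $B$. By (P), an exit path of a block strictly containing $B$ passes through at most one of them, and if it does, it also passes through $t_B$. The weight lost by $B$ is therefore

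$$\sum_i m_B(v_i)\le\varepsilon\sum_i h_B(v_i)\le\varepsilon h_B(t_B)\le2\varepsilon.$$

We can thus reduce the remaining weights until each $B\in\mathcal C$ has total weight exactly $\kappa'$. Call the paths that still have positive weight *surviving*.

Fix a node $v$, and let $B_1\supsetneq\dots\supsetneq B_q$ be the blocks with a surviving path through $v$. Put $\sigma_j=\sum_{i\le j}m_{B_i}(v)$. Then $\sigma_1\ge\delta$. Since $v$ is not crowded for $B_j$,

$$\sigma_j\ge\sigma_{j-1}+\varepsilon h_{B_j}(v)\ge(1+\varepsilon)\sigma_{j-1}\qquad(j\ge2).$$

Also $\sigma_q\le m_{B_q}(v)+h_{B_q}(v)\le3$. Hence $q\le M$.

We now build an auxiliary network. It contains $D[U]$, and a copy $(v,B)$ of $v$ whenever a surviving path of $B$ passes through $v$. Remove the weight of each surviving path of $B$ from the flow on its original arcs. Send it instead along a new *link arc* from $t_B$ to $(t_B,B)$, then through the $B$-copies of the nodes on its tree path, and finally to the original head of its last arc. The result is a circulation in which every link arc carries exactly $\kappa'$.

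Apply Theorem 4 with $\delta'$. The link arcs still carry $\kappa'$, because $\kappa'$ is a multiple of $\delta'$. The $B$-copies form an arborescence that is entered only by the link arc. Their flow therefore decomposes into exit paths of $B$ of total weight $\kappa'$, each weight being a multiple of $\delta'$.

Identify every copy with its original node and delete the link arcs. This gives an exit system in $D[U]$. Rounding has increased the load of each node of the network by at most $\delta'$, and has not changed the link flows. An original node has at most $M$ copies, and a node of $R$ has none. The bounds on the loads and on the new values of $h_B(t_B)$ follow. □

### 4.3. Large blocks

**Lemma 9.** *In polynomial time one can find an integral circulation in $D[U]$ with loads at most 86, and at most 19 on $R$, such that for every large block $B$ some component contains both $t_B$ and a node outside $B$.*

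**Proof.** Start with the exit system of Lemma 7. Rounding its circulation by Theorem 4 with $\delta=1$ gives an integral circulation $y^1$ with loads at most 9, and at most 6 on $R$. It uses the tree arc of every large block outside $\mathcal C$, which settles these blocks.

For the blocks in $\mathcal C$, return to the exit system and set

$$\varepsilon_i=2^{-i-3},\qquad\delta_i=2^{-3i-8},\qquad\kappa_i=1-2^{-i-2}\qquad(i\ge0),$$

and $\delta_{-1}=\kappa_{-1}=1/2$. Choose $\ell=O(1+\log N)$ with $\delta_\ell\le1/N$. The initial system has type $(\delta_\ell,\kappa_\ell,1)$.

For $i=\ell,\ell-1,\dots,0$, apply Lemma 8 with

$$\delta=\delta_i,\quad\varepsilon=\varepsilon_i,\quad\delta'=\delta_{i-1},\quad\kappa'=\kappa_{i-1}.$$

Here $\kappa_{i-1}=\kappa_i-2\varepsilon_i$ is a multiple of $\delta_{i-1}$. It remains to check that $\phi\le2$ before every application.

Let $M_i$ be the value of $M$ in step $i$. For $i\ge1$ we have $\ln(1+\varepsilon_i)\ge\frac{31}{32}\varepsilon_i$ and $\ln(3/\delta_i)<6.65+2.08i$. Therefore

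$$M_i+1\le2+\tfrac{32}{31}\,2^{i+3}(6.65+2.08i)\le2^{i+3}(7+3i),$$

and

$$\sum_{i\ge1}(M_i+1)\delta_{i-1}\le\frac14\sum_{i\ge1}\frac{7+3i}{4^i}=\frac{11}{12}.$$

Thus $\phi\le1+11/12$ before every step.

Before step 0, all loads are at most $9+11/12$, and those on $R$ are at most $6+\sum_{i\ge0}\delta_i<6+2^{-7}$. In step 0,

$$M_0=1+\left\lfloor\frac{\ln768}{\ln(9/8)}\right\rfloor=57.$$

After this step all flows are multiples of $1/2$, and every block of $\mathcal C$ has an exit path of weight $1/2$.

Let $y^2$ be twice the final circulation. It is integral and contains an exit path of every block of $\mathcal C$. Its loads are at most $\lfloor2(9+11/12)+58\rfloor=77$, and on $R$ at most $\lfloor2(6+2^{-7})+1\rfloor=13$. The circulation $y^1+y^2$ has the required properties. □

### 4.4. Small blocks

Let $\mathcal S$ be the family of small blocks $X$ with $w(X)>0$. By (2), $z$ vanishes on all other small blocks. The next proof uses the rerouting device of Svensson [14].

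**Lemma 10.** *In polynomial time one can find a subfamily $\mathcal X\subseteq\mathcal S$ and an integral circulation in $D[U]$ that uses an arc leaving each member of $\mathcal X$. The loads are at most 4, and at most 3 on $R$, and*

$$\sum_{X\in\mathcal X}\operatorname{val}(X)\ge\frac1{w(U)}\sum_{X\in\mathcal S}\sum_{v\in X}p_vz_v.\tag{3}$$

**Proof.** For $X\in\mathcal S$ put $\lambda_X=w(X)/w(U)$. Then $\lambda_X<1$ and $\lambda_X\le x(A^+(X))$.

Starting with $x$, treat the disjoint sets $X\in\mathcal S$ in turn. Decompose the flow on arcs incident with $X$ into cycles inside $X$ and *passages*. A passage consists of an entering arc, a path inside $X$, and a leaving arc. The passages have total weight $x(A^+(X))$. Select passages of total weight $\lambda_X$, splitting one if necessary. Remove their flow inside $X$, and attach the selected portions of their entering and leaving arcs to a new node $o_X$. Each redirected arc remembers its original ends.

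This operation preserves flow conservation and the amount of flow leaving each other member of $\mathcal S$. At the end, $o_X$ has load $\lambda_X$ and every original node has load at most 3.

Apply Theorem 4 with $\delta=1$, without decreasing the sum over $X\in\mathcal S$ of $\operatorname{val}(X)$ times the load of $o_X$. Let $\mathcal X$ consist of the sets $X$ for which $o_X$ now has load 1. Then (3) holds.

Restore the original ends of all arcs. For each $X\in\mathcal X$, the unit that passed through $o_X$ now enters $X$ at some node $a$ and leaves it from some node $a'$. Add a path from $a$ to $a'$ in $D[X]$. This restores conservation. It raises the load of each node of $X$ by at most 1, counting the restored leaving arc. □

## 5. Constructing the closed walk

The following recursive procedure combines the circulations of Section 4. Its blocks avoid the nodes already reached. As a result, each node receives load in at most two calls, however deep the recursion is.

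**Algorithm Extend$(U,R)$:**

- Step 1: If $U=R$, return the zero circulation. Otherwise construct the blocks of the task $(U,R)$.
- Step 2: Add the circulations of Lemmas 9 and 10, and delete all components that miss $R$. Call the result $y$.
- Step 3: For every $X$ in the family $\mathcal X$ of Lemma 10, put $R_X=X\cap V(y)$ and compute $y^X=\mathrm{Extend}(X,R_X)$.
- Step 4: Return $Y=y+\sum_{X\in\mathcal X}y^X$.

**Lemma 11.** *For every task $(U,R)$, Algorithm Extend returns an integral circulation $Y$ in $D[U]$ such that:*

(a) *every component of $Y$ meets $R$;*

(b) *the loads are at most 112, and at most 22 on $R$;*

(c) *$p(R\cup V(Y))\ge\operatorname{val}(U)$.*

**Proof.** We use induction on $|U|$. By (2),

$$p_v\ge p_vz_v/w(U)\qquad(v\in U).\tag{4}$$

This settles the case $U=R$.

Let $K$ be the node set of a component deleted in Step 2. It is strongly connected and misses $R$. By Lemma 6(b), the smallest block $B$ containing $K$ has $t_B\in K$. If $B$ were large, Lemma 9 would put a node outside $B$ in the same component. Hence $B$ is not large, and $K$ lies inside one small block.

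It follows that $V(y)$ contains the tops of all large blocks, and that $y$ still uses an arc leaving every $X\in\mathcal X$. Thus $R_X\ne\emptyset$, and $(X,R_X)$ is a task with $|X|<|U|$.

(a) Every component of $y$ meets $R$. By induction, every component of $y^X$ meets $R_X\subseteq V(y)$.

(b) The loads of $y$ are at most $86+4=90$, and on $R$ at most $19+3=22$. The sets in $\mathcal X$ are pairwise disjoint and miss $R$. A node of $R_X$ receives at most 22 more from $y^X$, for a total of 112. A node of $X\setminus R_X$ has load zero in $y$ and at most 112 in $y^X$. No other node receives further load.

(c) The set $R\cup V(Y)$ contains $R$ and the tops of all large blocks. By (4), each such node contributes at least its term in $\operatorname{val}(U)$. By induction, the prize collected inside each $X\in\mathcal X$ is at least $\operatorname{val}(X)$. By (3), these amounts together cover the terms of all nodes in small blocks. □

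**Proof of Theorem 1.** Solve (2) and run Extend$(V,\{r\})$. If the result is zero, take the walk consisting of $r$. Otherwise the result is a connected Eulerian multigraph containing $r$, and we take an Euler tour. By Lemma 11, each node occurs at most 112 times and the prize is at least

$$\operatorname{val}(V)=\mathrm{LP}(D).$$

This is at least the prize of every directed path.

The sets $U$ in the recursive calls are distinct, and any two are nested or disjoint, so there are fewer than $2|V|$ calls. Every call computes its circulation $x$ directly from the fixed solution of (2). Encoding lengths therefore do not grow with the depth of the recursion, and the running time is polynomial. □

## 6. The path version

In the path version of the QBTSP, the partial tour in (1) is replaced by a directed path with freely chosen ends. A path with one node has objective value zero.

**Theorem 12.** *In any digraph with nonnegative node prizes, one can find in deterministic polynomial time a walk in which each node occurs at most 113 times and whose prize is at least that of every directed path. Consequently, the path version of the asymmetric QBTSP has a 225-approximation algorithm under the triangle inequality.*

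**Proof.** Give each strong component $X$ of the digraph $D$ the weight $\mathrm{LP}(D[X])$. In the acyclic digraph of strong components, find a path $X_1,\dots,X_s$ of maximum weight. A directed path of $D$ meets each strong component in a subpath, so its prize is at most this maximum.

For each $i<s$, choose an arc $(b_i,a_{i+1})$ from $X_i$ to $X_{i+1}$. Choose $a_1\in X_1$ and $b_s\in X_s$ arbitrarily. The proof of Theorem 1 gives a closed walk through $a_i$ in $D[X_i]$ with prize at least $\mathrm{LP}(D[X_i])$. Follow this walk and then a path from $a_i$ to $b_i$ inside $X_i$. Joining these pieces by the chosen arcs gives the required walk.

For the second assertion, apply the first to every $G_b$ and choose the smallest $b$ for which the walk meets the quota. Here $b$ ranges over zero and the edge costs. This $b$ is at most the optimum, and Lemma 2 gives the ratio $2\cdot113-1=225$. □

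## 7. Conclusions and discussion

Under the triangle inequality, the asymmetric bottleneck traveling salesman problem has a constant factor approximation algorithm even when the nodes must be selected to meet an arbitrary quota. The reason is that a walk with a bounded number of visits per node can be found efficiently that collects as much prize as the best directed path. Apart from one linear program, the construction uses only graph searches, matchings and network flows.

We have not optimized the constant 223 or tested the algorithm computationally. The best lower bound we know is 2, inherited from the BTSP, and narrowing this gap remains open. We also do not know whether a quota makes the problem strictly harder to approximate.
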